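# Scale conditioning for certified, dimension-independent reduction of Bayesian inverse problems with heavy-tailed priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-informed subspace (LIS) methods confine the difficult part of posterior sampling to a few variables. Cui, Tong and Zahm certified such a reduction for heavy-tailed priors by first mapping the prior to a Gaussian. We show that this map can destroy the low-dimensional structure. For Laplace, Cauchy and horseshoe priors on $\mathbb R^d$, a single accurate linear observation can make every subspace of dimension $o(d)$ almost useless. We then prove a certificate that contains their Hellinger bound as a special case and avoids this obstruction. It applies to products of Gaussian scale mixtures with log-concave log-scales, requires no moments of the prior, and uses linear features of the original parameter together with a few randomly selected scales and coordinates. It also controls the acceptance rate of an exact pseudo-marginal sampler. For Lipschitz forward models we obtain convergence rates that do not depend on the discretization.

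## 1 Introduction

An inverse problem asks for a parameter $x\in\mathbb R^d$ given data $y=G(x)+\eta$, where $G$ is a forward model and $\eta$ is noise. Its Bayesian solution, for a prior $\pi^0$ and a likelihood $f$, is
$$\pi^y(x)=\frac1{\mathcal Z}f(x;y)\pi^0(x),\qquad \mathcal Z=\int f(x;y)\pi^0(x)\,dx .$$
We assume that $f(\cdot;y)$ is positive, continuously differentiable and bounded. We scale it so that $f\le1$ and put $L=\log(1/\mathcal Z)$. The symbol $\mathbb E_y$ denotes the mean over the prior predictive law of the data, so $\mathbb E_y[f(x;y)/\mathcal Z]=1$. The squared Hellinger distance is $D_{\rm Hell}(\mu,\nu)^2=1-\int\sqrt{d\mu\,d\nu}$.

When $d$ is large, one tries to run Markov chain Monte Carlo (MCMC) on a few informed variables and draw the rest from the prior. For Gaussian priors, gradient bounds certify this reduction [8, 22]. Cui, Tong and Zahm [9] treat heavy-tailed priors by writing $x=T(z)$ with $z$ standard Gaussian and selecting a subspace $\mathrm{Im}(U_r)$ in the coordinate $z$. Let $H$ be the posterior second moment of $\nabla_z\log f(T(z);y)$, and let $\mathcal R(U_r,H)=\operatorname{tr}H-\operatorname{tr}(U_r^THU_r)$. Their guarantees [9, Section 4.1 and Proposition 4.4] are
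$$D_{\rm Hell}^2\le\tfrac14\mathcal R(U_r,H),\qquad 0\le\mathbb E[\alpha_*-\alpha_1]\le2\sqrt{\mathcal R(U_r,H)},\tag{1}$$
together with a Kullback–Leibler analogue of the first bound. Here $\alpha_1$ is the acceptance probability of a pseudo-marginal sampler and $\alpha_*$ is that of the ideal marginal sampler. For polynomial tails, their Proposition 4.1 shows that $H$ is finite only when the tail index exceeds 2 or $\nabla\log f$ has bounded support. They give no bound on the dimension $r$ that is needed.

The divergence bounds have since been sharpened through $\Phi$-Sobolev and dimensional inequalities [16, 17]. Working in the original coordinates is harder, because conditional Poincaré constants can be unbounded even for exponential tails [20]. For Laplace priors, Flock, Dong, Uribe and Zahm certify the selection of coordinates [12] and, in linear problems, of Gaussian mixing variables [13]. The latter work is the closest to ours in method. The possibility that a nonlinear $T$ spreads the likelihood over many coordinates is remarked on in [21, Section 2.4]. We know of no earlier gradient certificate for general linear features under product priors of infinite variance.

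Section 2 introduces our class of priors and shows that, after diagonal normalization, no choice of subspace gives a dimension-independent method in general. This obstruction applies to the subspaces of [16, 17] as well. Section 3 constructs a different reduced variable and an exact sampler. Section 4 proves the bounds that replace (1), with a residual that is finite for every tail index, vanishes for ridge likelihoods, and has dimension-independent rates. Section 5 works out two examples.

## 2 Prior representation

### 2.1 Product form scale mixtures

**Assumption 2.1.** Under the prior, $X_i=\sqrt{S_i}\,Z_i$, where all the variables $S_i,Z_i$ are independent and $Z_i\sim\mathcal N(0,1)$. For $i$ in a set $\mathcal I$, the variable $\log S_i$ has density $e^{-W_i}$ with $W_i\in C^2(\mathbb R)$ convex. The other $S_i$ are positive constants.

Write $\mu_i$ for the law of $S_i$, and set
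$$\mathcal L_i(\beta)=\mathbb Ee^{-\beta S_i},\qquad \kappa=\max_{i\in\mathcal I}\,4\big(\sqrt{2\pi}+e^{1+\min W_i}\big)^2,$$
with $\kappa=0$ if $\mathcal I$ is empty. Rescaling the coordinates does not change $\kappa$.

The assumption covers all the heavy-tailed examples of [9]. The representations below are classical [2]. The logarithm of a gamma variable has a log-concave density, and log-concavity is preserved by independent linear combinations.

**Example 2.2 (Laplace and power laws).** Let $\Gamma_a,\Gamma'_a$ be independent gamma variables of shape $a$. Up to a constant factor, $S$ equals $\Gamma_1$ for the Laplace law, $1/\Gamma_{\alpha/2}$ for Student's $t$ with $\alpha$ degrees of freedom (Cauchy when $\alpha=1$), and $\Gamma'_1/\Gamma_\alpha^2$ for the symmetric Pareto law. Every $\alpha>0$ is allowed.

**Example 2.3 (Horseshoe).** Here $S$ is a multiple of $\Gamma_{1/2}/\Gamma'_{1/2}$.

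**Example 2.4 (Exponential power).** For the density proportional to $e^{-|x|^p}$ with $0<p\le1$, the variable $1/(2S)$ has density proportional to $u^{-1/2}g_{p/2}(u)$, where $g_a$ is the positive $a$-stable density. Simon [19] proved that $t\mapsto g_a(e^t)$ is log-concave for $a\le1/2$.

**Example 2.5 (Normalized priors).** Taking $S_i\equiv1$ and the likelihood $f(T(\cdot);y)$ gives the setting of [9].

### 2.2 An obstruction to diagonal normalization

Let $\pi^0=\pi_1^{\otimes d}$, where $\pi_1$ is a positive symmetric density, and let $T$ be the coordinatewise quantile map of [9]. Suppose that one of the following holds:

- (a) $\pi_1$ is not Gaussian and has finite variance. In this case put $\alpha=2$.
- (b) $\mathbb P(|X_1|>t)\sim Ct^{-\alpha}$ as $t\to\infty$, for some $C>0$ and $0<\alpha<2$.

Consider the single observation
$$f(x;y)=\exp\Big(-\frac1{2\sigma^2}\Big(y-d^{-1/\alpha}\sum_{i=1}^dx_i\Big)^2\Big).\tag{2}$$

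**Theorem 2.6.** There is a constant $C=C(\pi_1,y)$ with the following property. Fix $0<\sigma\le1$, and let $U_r\in\mathbb R^{d\times r}$ be any matrices with orthonormal columns and $r=o(d)$. Then all probability densities $\check\pi(x)=\psi_d(U_r^TT^{-1}(x))\pi^0(x)$ satisfy
$$\liminf_{d\to\infty}D_{\rm Hell}(\pi^y,\check\pi)^2\ge1-\sqrt{C\sigma}.$$
Moreover, Algorithm 1 of [9], with a fixed number $m$ of inner samples and any proposal, has stationary acceptance rate $\limsup_d\mathbb E[\alpha_1]\le Cm\sigma$.

For small noise the error is therefore close to its largest possible value, although the likelihood depends on just one linear function of $x$. The proof is in Appendix B.

## 3 Accelerated MCMC in the original coordinates

### 3.1 LIS using scale conditioning

Theorem 2.6 suggests keeping linear features $U^Tx$ of the original parameter. Given the scales, conditioning on such features is a Gaussian calculation. The difficulty is that the scales then become dependent. We introduce auxiliary variables that make this dependence weak.

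Fix $U\in\mathbb R^{d\times k}$ with $k\ge1$, rates $\beta\in[0,\infty)^d$, and an integer $n\ge1$. Given $(X,S)$ from the prior, proceed as follows.

1. Put each index $i$ into a set $B$, independently, with probability $1-e^{-\beta_iS_i}$.
2. Delete the rows of $U$ indexed by $B$ and keep, by a fixed rule, a basis of the resulting columns. This gives a matrix $\bar U$ with $k'\le k$ columns and rows $u_i^T$, $i\notin B$. Set
$$V=\sum_{i\notin B}u_iX_i,\qquad\Sigma=\sum_{i\notin B}S_iu_iu_i^T .$$
3. Independently draw $\theta_1,\dots,\theta_{2n+1}\sim\mathcal N(0,\Sigma^{-1})$ and sets $J_1,\dots,J_n\subset B^c$ of size $k'$, each set with probability
$$\det(\bar U_{J_l})^2\prod_{i\in J_l}S_i\Big/\det\Sigma .$$

Here $\bar U_{J_l}$ consists of the rows indexed by $J_l$, and the probabilities sum to one by the Cauchy–Binet formula. If $k'=0$, then $V$, $\theta_l$ and $J_l$ are empty.

Put $J=\bigcup_lJ_l$ and $F=(B\cup J)^c$. The *reduced state* is
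$$\omega=(B,\,X_B,\,V,\,\theta_1,\dots,\theta_{2n+1},\,J_1,\dots,J_n,\,S_J).$$
It determines $U^TX$, and it consists of at most $|B|+(3n+2)k$ real numbers and $|B|+nk$ indices. Let $\Pi^0$ be the law of $(\omega,S_F,X)$, with expectation $\mathbb E^0$, and let $\Pi^y=(f/\mathcal Z)\Pi^0$.

The law of $J_l$ is a form of volume sampling [11]. For $k=1$, the vectors $\theta_l$ play the role of the latent gamma variable used for normalized random measures in [14]. Weakening correlations by revealing a few random coordinates is a familiar idea, see [18].

Set $\lambda_i=\frac12\sum_l(u_i^T\theta_l)^2$ and define the product measure
$$\mu_\omega(ds_F)=\prod_{i\in F}\frac{e^{-(\beta_i+\lambda_i)s_i}\mu_i(ds_i)}{\mathcal L_i(\beta_i+\lambda_i)} .$$
Let $K_\omega$ be the law of $(s_F,x)$ obtained by drawing $s_F\sim\mu_\omega$, then independent $\tilde x_i\sim\mathcal N(0,s_i)$ for $i\notin B$, and setting
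$$x_i=\tilde x_i+s_iu_i^T\Sigma^{-1}\Big(v-\sum_{j\notin B}u_j\tilde x_j\Big),\qquad i\notin B .$$
This last step samples the Gaussian conditioned on $V=v$. The coordinates $x_B$ are read from $\omega$.

**Proposition 3.1.** Let $d\omega$ denote counting measure for the sets, Lebesgue measure for $(x_B,v,\theta)$, and $\mu_i(ds_i)$ for $i\in J$. Then
$$\Pi^0(d\omega,ds_F,dx)=c(\omega)\,e^{-v^T\Sigma^{-1}v/2}\,K_\omega(ds_F,dx)\,d\omega,\tag{3}$$
where
$$\begin{aligned}c(\omega)={}&(2\pi)^{-(n+1)k'}\prod_{i\in B}\int(1-e^{-\beta_is})\,\mathcal N(x_i;0,s)\,\mu_i(ds)\\&\times\prod_{l=1}^n\Big(\det(\bar U_{J_l})^2\prod_{i\in J_l}s_i\Big)\prod_{i\in J}e^{-(\beta_i+\lambda_i)s_i}\prod_{i\in F}\mathcal L_i(\beta_i+\lambda_i).\end{aligned}$$

*Proof.* Multiply the conditional densities and integrate out $S_B$. Apart from powers of $2\pi$, the variable $V$ contributes $(\det\Sigma)^{-1/2}e^{-v^T\Sigma^{-1}v/2}$, and the vectors $\theta_l$ contribute $(\det\Sigma)^{n+1/2}\exp(-\sum_{i\notin B}\lambda_is_i)$. The denominators of the probabilities of the $J_l$ contribute $(\det\Sigma)^{-n}$. The powers of $\det\Sigma$ cancel, leaving (3). ∎

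A draw from $K_\omega$ takes $O(dk(k+n))$ operations and $O(d)$ univariate draws. Evaluating $c(\omega)$ involves only univariate integrals and determinants of order $k'$. Neither uses the forward model.

We consider two approximations,
$$\widehat\Pi^y=\Pi^y(d\omega)\,K_\omega,\qquad\widetilde\Pi^y=\Pi^y(d\omega)\,\Pi^0(\,\cdot\mid\omega),$$
and denote their $x$-marginals by $\widehat\pi^y$ and $\widetilde\pi^y$. The first completes $\omega$ with the explicit kernel and the second with the exact conditional prior.

### 3.2 Exact inference by pseudo-marginal sampling

Formula (3) gives an unbiased estimator of the unnormalized posterior density of $\omega$. Hence the following variant of [9, Algorithm 1] is a pseudo-marginal chain [3], and its invariant law has $x$-marginal $\pi^y$.

**Algorithm 1 (one step).** The inputs are a state $(\omega,x,R)$, a proposal $p(\cdot\mid\cdot)$ and a sample size $m$.

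1. Draw $\omega'\sim p(\cdot\mid\omega)$ and independent $(s^j,x^j)\sim K_{\omega'}$ for $j=1,\dots,m$.
2. Compute $g^j=f(x^j;y)\exp(-\frac12v'^T\Sigma(s^j)^{-1}v')$ and $R'=c(\omega')\,m^{-1}\sum_jg^j$.
3. Select $x'$ among the $x^j$ with probabilities proportional to $g^j$.
4. Move to $(\omega',x',R')$ with probability $\alpha_1=1\wedge\dfrac{R'\,p(\omega\mid\omega')}{R\,p(\omega'\mid\omega)}$.

Let $\alpha_*$ be the acceptance probability of the ideal chain, which uses the same proposal and the exact density of $\Pi^y(d\omega)$. Acceptance rates are always taken at stationarity.

## 4 Approximation analysis

### 4.1 Gradient-based certificate

Define the weights $w_i(t)=\mathbb E[S_ie^{-\beta_iS_i}\mid X_i=t]$ and the residual
$$\mathcal R=\inf_{b}\int\sum_{i=1}^dw_i(x_i)\big(\partial_i\log f(x;y)-(Ub(x))_i\big)^2\,\pi^y(x)\,dx .\tag{4}$$
The infimum is over measurable $b:\mathbb R^d\to\mathbb R^k$, and $0\cdot\infty=0$. Thus $\mathcal R$ is the posterior mean of a weighted squared distance from the gradient to $\mathrm{Im}(U)$.

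**Theorem 4.1.** Under Assumption 2.1, the following hold for all $d$, $U$ and $\beta$.

(i) For every $n\ge1$,
$$D_{\rm Hell}(\pi^y,\widehat\pi^y)^2\le\mathcal E:=\frac{1+\kappa}4\,\mathcal R+\frac{\Lambda}{2n-1}.$$
The number $\Lambda$, defined in (5), satisfies $\Lambda\le36k+48(L+2)^2$ and $\mathbb E_y\Lambda\le10k$. It is zero if $\mathcal I$ is empty.

(ii) There are universal constants $C_1,C_2>0$ such that, for $n\ge300k$,
$$D_{\rm Hell}(\pi^y,\widetilde\pi^y)^2\le\frac{1+\kappa}2\,\mathcal R+C_1e^{L-C_2\sqrt n}.$$

In Example 2.5, take $\beta=0$ and $U=U_r$. The auxiliary variables are then independent of $X$, and $\kappa=\Lambda=0$, $\mathcal R=\mathcal R(U_r,H)$. So (i) reduces to the Hellinger bound in (1), with the same constant. For heavy-tailed priors, the theorem allows the normalization to be skipped, and then $\mathcal R=0$ whenever $f$ depends only on $U^Tx$. By (ii), an additive error $\epsilon$ requires only $O(k^2+k(L+\log(1/\epsilon))^2)$ variables besides $(B,X_B)$.

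The proof first treats the Gaussian variables at fixed scales, as is usual for Gaussian mixtures (compare [5]). It then shows that the variance due to the scales is controlled by the Gaussian variance.

*Proof.* Let $h=\sqrt{f/\mathcal Z}$, so that $\mathbb E^0h^2=1$ and $0<h\le e^{L/2}$. Let $\mathcal G$ be generated by $(B,X_B,S_{B^c},V)$. Given $\mathcal G$, the variables $\theta_l,J_l$ are independent of $X$. Put
$$\bar h=\mathbb E^0[h\mid\mathcal G],\qquad D_1=\operatorname{var}^0(h\mid\mathcal G).$$
For $i\notin B$ with $u_i\ne0$, define
$$\ell_i=S_iu_i^T\Sigma^{-1}u_i,\qquad\gamma_i=\frac{u_i^T\Sigma^{-1}V}{(u_i^T\Sigma^{-1}u_i)^{1/2}},\qquad\chi_i=\frac{2\lambda_iS_i}{\ell_i}.$$
If $u_i=0$, set $\ell_i=\gamma_i=0$. Given $\mathcal G$, each $\chi_i$ is chi-squared with $2n+1$ degrees of freedom. With $\mathcal I'=\{i\in\mathcal I\setminus B:u_i\ne0\}$, set
$$\Xi=8\max_{i\in\mathcal I'}\gamma_i^2+\frac12\sum_{i\in\mathcal I'}\ell_i\gamma_i^4,\qquad\Delta=\frac{\Xi}{\min_{i\in\mathcal I'}\chi_i},\qquad\Lambda=\mathbb E^0[h^2\,\Xi],\tag{5}$$
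where $\Xi=\Delta=0$ if $\mathcal I'$ is empty. Lemma A.2 gives the stated bounds on $\Lambda$.

*Step 1: the Gaussian variables.* Given $\mathcal G$, we have
$$X_i/\sqrt{S_i}=\sqrt{\ell_i}\,\gamma_i+\xi_i\quad(i\notin B),\qquad\xi\sim\mathcal N(0,P),$$
where $P$ is the orthogonal projector onto the orthogonal complement of the columns of $\operatorname{diag}(\sqrt{S_i})\bar U$. In particular, $P$ annihilates $(\sqrt{S_i}(Ub)_i)_{i\notin B}$ for every $b\in\mathbb R^k$. The Gaussian Poincaré inequality therefore gives, for every measurable $b$,
$$D_1\le\frac14\,\mathbb E^0\Big[h^2\sum_{i\notin B}S_i\big(\partial_i\log f-(Ub(X))_i\big)^2\,\Big|\,\mathcal G\Big].$$
Since $\mathbb E^0[S_i1_{\{i\notin B\}}\mid X]=w_i(X_i)$, it follows that
$$\mathbb E^0D_1\le\mathcal R/4.\tag{6}$$

*Step 2: derivatives in the scales.* Fix $\omega$ and put $t_i=\log s_i$ for $i\in F\cap\mathcal I$. On the fixed affine space $\{V=v\}$, the conditional density of $X_{B^c}$ is proportional to $\exp(-\frac12\sum_{i\notin B}x_i^2/s_i)$. Since $h$ is bounded, we may differentiate under the integral:
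$$\partial_{t_i}\bar h=\tfrac12\operatorname{cov}(h,X_i^2/s_i\mid\mathcal G)=a_i+\sqrt{\ell_i}\,\gamma_ib_i,$$
where $a_i=\frac12\operatorname{cov}(h,\xi_i^2\mid\mathcal G)$ and $b_i=\operatorname{cov}(h,\xi_i\mid\mathcal G)$ are continuous in $t$.

The covariance matrix of $(\xi_i)$ is $P\preceq I$. The covariance matrix of $(\xi_i^2)$ has nonnegative entries $2P_{ij}^2$ and row sums $2P_{ii}\le2$, so its norm is at most 2. By Cauchy–Schwarz,
$$\sum_ia_i^2\le\tfrac12D_1,\qquad\sum_ib_i^2\le D_1,\tag{7}$$
where the sums may run over all $i\notin B$.

*Step 3: the variance over the scales.* By (3), the conditional law of $S_F$ given $\omega$ is $\rho^2\mu_\omega$, with $\rho\propto e^{-v^T\Sigma^{-1}v/4}$. We have
$$\partial_{t_i}\rho=\tfrac14s_i(u_i^T\Sigma^{-1}v)^2\rho=\tfrac14\ell_i\gamma_i^2\rho .$$
For any number $h_0$ depending only on $\omega$, this gives
$$\partial_{t_i}\big[(\bar h-h_0)\rho\big]=a_i\rho+\Big(\sqrt{\ell_i}\,\gamma_ib_i+\tfrac14\ell_i\gamma_i^2(\bar h-h_0)\Big)\rho .$$
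Almost surely $\lambda_i=0$ only when $u_i=0$, and in that case the second term vanishes. Apply Lemma A.1 to this splitting. Using (7) and $\lambda_is_i=\ell_i\chi_i/2$, and enlarging the sum to $\mathcal I'$, we obtain
$$\operatorname{var}_{\mu_\omega}\big((\bar h-h_0)\rho\big)\le\mathbb E^0\Big[\kappa D_1+\sum_{i\in\mathcal I'}\frac{8\gamma_i^2b_i^2+\frac12\ell_i\gamma_i^4(\bar h-h_0)^2}{\chi_i}\,\Big|\,\omega\Big].\tag{8}$$
Steps 2 and 3 apply to any bounded function in place of $h$. Taking the function 1 and $h_0=0$ yields
$$\operatorname{var}_{\mu_\omega}(\rho)\le\mathbb E^0[\Delta\mid\omega].\tag{9}$$

*Step 4: proof of (i).* The density of $\Pi^y(\cdot\mid\omega)$ with respect to $K_\omega$ is $q=h^2\rho^2/\mathbb E^0[h^2\mid\omega]$. By the law of total variance,
$$\mathcal V:=\int\operatorname{var}_{K_\omega}(\sqrt q)\,\Pi^y(d\omega)=\mathbb E^0\operatorname{var}_{K_\omega}(h\rho)=\mathbb E^0D_1+\mathbb E^0\operatorname{var}_{\mu_\omega}(\bar h\rho).$$
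Insert (8) with $h_0=0$. Everything inside its expectation except $\chi_i$ is $\mathcal G$-measurable, and $\mathbb E^0[\chi_i^{-1}\mid\mathcal G]=1/(2n-1)$. Both $\sum_ib_i^2$ and $\bar h^2$ are at most $\mathbb E^0[h^2\mid\mathcal G]$. With (6), this gives
$$\mathcal V\le(1+\kappa)\,\mathbb E^0D_1+\frac{\mathbb E^0[h^2\Xi]}{2n-1}\le\mathcal E.\tag{10}$$
Since $1-\mathbb E_{K_\omega}\sqrt q\le1-(\mathbb E_{K_\omega}\sqrt q)^2$, we have $D_{\rm Hell}(\Pi^y,\widehat\Pi^y)^2\le\mathcal V$. Passing to marginals does not increase the distance, and (i) follows.

*Step 5: proof of (ii).* We transfer the inequality from $\mu_\omega$ to $\rho^2\mu_\omega$ by an absorption argument, in the spirit of [1]. Take $h_0=\mathbb E^0[h\mid\omega]$, and put $\psi=(\bar h-h_0)\rho$ and $D=\operatorname{var}^0(h\mid\omega)$. With norms in $L^2(\mu_\omega)$,
$$D=\mathbb E^0[D_1\mid\omega]+\|\psi\|^2 .$$
Because $\psi\perp\rho$ and $\|\rho\|=1$,
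$$\langle\psi,1\rangle^2\le\|\psi\|^2\big(1-\langle\rho,1\rangle^2\big)\le D\operatorname{var}_{\mu_\omega}(\rho).$$
The sum in (8) is at most $\Delta\,(D_1+(\bar h-h_0)^2)$. So (8) and (9) imply
$$D\le(1+\kappa)\,\mathbb E^0[D_1\mid\omega]+\mathbb E^0[\Delta(h-h_0)^2\mid\omega]+D\,\mathbb E^0[\Delta\mid\omega].$$
Now use $\Delta\le\frac14+(\Delta-\frac14)_+$. The constant parts contribute $D/2$, which we move to the left. In the remaining parts we use $(h-h_0)^2\le e^L$ and $D\le e^L$. Taking expectations,
$$\mathbb E^0D\le2(1+\kappa)\,\mathbb E^0D_1+4e^L\,\mathbb E^0(\Delta-\tfrac14)_+ .$$
Finally,
$$D_{\rm Hell}(\Pi^y,\widetilde\Pi^y)^2=1-\mathbb E^0\big[h\,\mathbb E^0[h^2\mid\omega]^{1/2}\big]\le1-\mathbb E^0h_0^2=\mathbb E^0D .$$
The claim follows from (6) and Lemma A.2. ∎

A Kullback–Leibler bound follows at the cost of a logarithm.

**Corollary 4.2.** If the bound in Theorem 4.1(ii) is at most $\epsilon\le1$, then $D_{\rm KL}(\pi^y\|\widetilde\pi^y)\le\epsilon\,(7+3L+3\log(1/\epsilon))$.

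*Proof.* The ratio $t=d\Pi^y/d\widetilde\Pi^y=f/\mathbb E^0[f\mid\omega]$ satisfies $\int t^2\,d\widetilde\Pi^y\le e^L$. Step 5 gives $\int(\sqrt t-1)^2\,d\widetilde\Pi^y\le2\epsilon$. Put $M=e^{L+1}/\epsilon$. The function $t\log t-t+1$ is at most $(2+\log M)(\sqrt t-1)^2$ for $t\le M$, and at most $t^2M^{-1}\log M$ for $t>M$. Its integral is therefore at most $\epsilon(4+3\log M)$. ∎

### 4.2 Finiteness and size of the residual

Let $H_x=\int\nabla\log f\,\nabla\log f^T\,\pi^y\,dx$. Unlike $H$, this matrix involves no derivative of a normalizing map.

**Proposition 4.3.** Suppose that all $\beta_i>0$ and that $H_x$ is finite, as is the case whenever $\sqrt f$ is Lipschitz. Then $\mathcal R<\infty$ for every $U$. Moreover, let $M=\operatorname{diag}((e\beta_i)^{-1/2})$. If the columns of $MU$ are $k$ leading eigenvectors of $MH_xM$, then $\mathcal R$ is at most the sum of the remaining eigenvalues.

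This covers Lipschitz log-likelihoods, and Gaussian noise with a Lipschitz nonlinear model, for every tail index.

*Proof.* Since $se^{-\beta s}\le1/(e\beta)$, the sum in (4) is at most $\|M(\nabla\log f-Ub)\|^2$. Minimize over $b$ and integrate. Also $\operatorname{tr}H_x=4\mathcal Z^{-1}\int\|\nabla\sqrt f\|^2\pi^0\,dx$. ∎

To obtain rates, suppose that
$$f(x;y)=e^{-\|y-\Psi(Ax)\|^2/2},\qquad1-\mathcal L_i(\beta)\le(c_0\beta)^{\alpha/2}\quad\text{for all }i\text{ and }\beta\ge0.\tag{11}$$
Here $A$ has columns $A_i$ in a Hilbert space, $\Psi$ is $C^1$ and 1-Lipschitz, and $0<\alpha\le2$. Since $\mathcal L_i(\beta)=\mathbb E\cos(\sqrt{2\beta}X_i)$, the second condition holds when the tails are uniformly $O(t^{-\alpha})$ with $\alpha<2$. It holds with $\alpha=2$ when the variances are uniformly bounded.

Choose orthonormal vectors $e_1,\dots,e_k$ in the Hilbert space. Let $\delta_i$ be the distance from $A_i$ to their span, and put $\tau=(\sum_i\delta_i^\alpha)^{1/\alpha}$.

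**Theorem 4.4.** Assume (11) and let $N>0$. Take $U_{il}=\langle A_i,e_l\rangle$ and $\beta_i=N^{2/\alpha}\delta_i^2/(c_0\tau^2)$, with $\beta=0$ if $\tau=0$. Then
$$\mathbb E^0|B|\le N,\qquad\mathbb E_y\mathcal R\le c_0\tau^2N^{1-2/\alpha}.$$
For each fixed $y$, if $N\ge L+2$, then
$$\mathbb E_{\Pi^y}|B|\le3N,\qquad\mathcal R\le6(L+2)\,c_0\tau^2N^{1-2/\alpha}.$$

The dimension $d$ does not appear in these bounds, and the exponent of $N$ improves as the tails become heavier.

*Proof.* Write $\eta=y-\Psi(Ax)$, so that $\partial_i\log f=\langle\Psi'(Ax)A_i,\eta\rangle$. In (4), take $b_l=\langle\Psi'(Ax)e_l,\eta\rangle$. The $i$th difference is then $\langle\Psi'(Ax)A_i^\perp,\eta\rangle$, where $A_i^\perp$ is the component of $A_i$ orthogonal to the $e_l$. It vanishes if $\delta_i=0$, so we discard those indices. This also settles the case $\tau=0$.

Put $\varepsilon=c_0\tau^2N^{-2/\alpha}$ and $\Theta=\sum_i\beta_iw_i(X_i)$, so that $\sum_iw_i\delta_i^2=\varepsilon\Theta$. Under the prior, each of $\Theta$ and $|B|$ is a sum of independent variables in $[0,1]$. Since $ue^{-u}\le1-e^{-u}$,
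$$\mathbb E^0\Theta\le\mathbb E^0|B|=\sum_i(1-\mathcal L_i(\beta_i))\le N .$$
Under the joint law of parameter and data, $\eta$ is standard Gaussian and independent of $X$. Hence $\mathbb E_y\mathcal R\le\varepsilon N$.

Now fix $y$. We have $\mathbb E^0e^\Theta\le e^{(e-1)N}$, so $\Pi^y(\Theta>2N+u)\le e^{L-u}$, and the same bound holds for $|B|$. The form of $f$ gives $\pi^y(\|\eta\|^2/2>u)\le e^{L-u}$. Let $\mathsf e$ be a standard exponential variable. Under $\Pi^y$, the variables $\Theta$ and $|B|$ are thus stochastically dominated by $2N+L+\mathsf e$, and $\|\eta\|^2$ by $2(L+\mathsf e)$. The bound on $|B|$ follows. By Cauchy–Schwarz,
$$\mathcal R\le\varepsilon\,\mathbb E_{\Pi^y}[\|\eta\|^2\Theta]\le2\varepsilon(L+2)(2N+L+2)\le6(L+2)\varepsilon N.\qquad∎$$

### 4.3 MCMC efficiency

**Theorem 4.5.** Under Assumption 2.1, for every proposal and every $m\ge1$, Algorithm 1 satisfies
$$0\le\mathbb E[\alpha_*]-\mathbb E[\alpha_1]\le2\sqrt{\mathcal E/m}+2\mathcal E .$$

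In the setting of [9], the right side is $\sqrt{\mathcal R(U_r,H)/m}+\mathcal R(U_r,H)/2$. This is smaller than the bound in (1) whenever that bound is below one. The gain in $m$ does not require the bounded weights assumed in the second part of [9, Proposition 4.4].

*Proof.* We first repeat the comparison of Andrieu and Vihola [4]. Let $\bar q$ and $\bar q'$ be independent averages of $m$ values of $q$, drawn under $K_\omega$ and $K_{\omega'}$ respectively. Let $\nu$ and $\nu'$ be the densities of $\Pi^y(d\omega)p(d\omega'\mid\omega)$ and of its reversal, with respect to a symmetric dominating measure. Then
$$\mathbb E[\alpha_*]=\iint\nu\wedge\nu',\qquad\mathbb E[\alpha_1]=\iint\mathbb E[\nu\bar q\wedge\nu'\bar q'].\tag{12}$$
Jensen's inequality gives the lower bound. For the upper bound, use
$$\nu\bar q\wedge\nu'\bar q'\ge(\nu\wedge\nu')\big(1-(1-\bar q)_+-(1-\bar q')_+\big)$$
and $\mathbb E(1-\bar q)_+=\frac12\mathbb E|\bar q-1|$. The loss is therefore at most $\int\mathbb E|\bar q-1|\,\Pi^y(d\omega)$.

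Put $a=\mathbb E_{K_\omega}\sqrt q\le1$ and $u=\sqrt q-a$. Then $q-1=2au+(u^2-\mathbb Eu^2)$, so
$$\mathbb E|\bar q-1|\le2\sqrt{\mathbb Eu^2/m}+2\,\mathbb Eu^2 .$$
Integrate over $\omega$, and apply Jensen's inequality and (10). ∎

## 5 Analytical examples

### 5.1 One linear observation

Return to (2), with a marginal that satisfies both Assumption 2.1 and the hypotheses of Theorem 2.6, such as Laplace, Cauchy or horseshoe. Take $U=(1,\dots,1)^T$ and $\beta=0$. Then $\mathcal R=0$ and $\widetilde\pi^y=\pi^y$. The reduced state has at most $3n+2$ real entries and $n$ indices, and
$$\mathbb E_y\,\mathcal E\le\frac{10}{2n-1}\qquad\text{for all }d\text{ and }\sigma .$$
For fixed $y$ and $\sigma\le1$, Appendix B gives $L\le\log(C/\sigma)$ for large $d$, so $\mathcal E=O(\log^2(e/\sigma)/n)$.

Thus a number of variables independent of $d$ makes both the approximation error and the acceptance loss small. After diagonal normalization, $o(d)$ variables leave an error close to one and an acceptance rate of $O(m\sigma)$.

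### 5.2 First-order difference Cauchy priors

The Cauchy prior of [9, Section 5.1] is the random field
$$x_1+d^{-1}\sum_{i=2}^dx_i1_{[(i-1)/d,\,1]}$$
with independent standard Cauchy coefficients. Here $\mathcal L_i(\beta)=e^{-\sqrt{2\beta}}$, so $\alpha=1$ and $c_0=2$. Suppose that the noise is standard Gaussian and that the forward model is a fixed $C^1$ map on $L^2(0,1)$ with Lipschitz constant $C_G$.

Take $e_1,\dots,e_k$ to be the normalized indicators of $k$ equal cells. Each step function $1_{[s,1]}$ lies within $1/(2\sqrt k)$ of their span, so $\tau\le C_G/(2\sqrt k)$. For $N\ge L+2$, Theorem 4.4 gives
$$\mathcal R\le\frac{3(L+2)C_G^2}{kN}.$$
The field is $x_1$ plus a Cauchy process sampled on a grid. Its supremum norm is therefore bounded in probability uniformly in $d$, and so $L$ is bounded uniformly in $d$.

Choosing $n=300k$ and $N=k^2$ gives a reduced state of mean size $O(r)$, where $r=k^2$, with
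$$D_{\rm Hell}(\pi^y,\widetilde\pi^y)^2=O(r^{-3/2}).$$
Choosing instead $k=1$ and $n=N=r$ gives $\mathcal E=O(1/r)$, and hence an acceptance loss of $O((mr)^{-1/2}+r^{-1})$. All implied constants are independent of $d$.

## 6 Conclusion

Diagonal normalization can force the LIS dimension to grow in proportion to $d$, even for a single observation. Conditioning on a few scales and large coordinates avoids this. It gives error and acceptance bounds for all the heavy-tailed product priors listed in [9], with dimension-independent rates for Lipschitz models.

Several questions remain. The reduced state has discrete components, and, as in [9], we compare with the ideal reduced chain without bounding that chain's mixing time. We have not treated general non-product priors beyond Example 2.5. The constants are not optimized, and no numerical experiments are reported.

## Appendix A. Estimates for the scales

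**Lemma A.1.** Let $t_i$, for $i$ in a subset of $\mathcal I$, be independent with densities proportional to $\exp(-W_i(t)-\lambda_i'e^t)$, where $\lambda_i'\ge\lambda_i\ge0$. Let $\psi$ be bounded and $C^1$. Suppose that $\partial_i\psi=\psi_{i,1}+\psi_{i,2}$ with both terms continuous, and that $\psi_{i,2}=0$ if $\lambda_i=0$. Then, with $0/0=0$,
$$\operatorname{var}\psi\le2\sum_i\mathbb E\Big[\kappa\,\psi_{i,1}^2+\frac{\psi_{i,2}^2}{\lambda_ie^{t_i}}\Big].$$

*Proof.* By tensorization of variance, it suffices to treat one variable. Up to a constant, $\psi$ is then the sum of primitives of the two terms. The Brascamp–Lieb inequality [7, Theorem 4.1] states that $\operatorname{var}g\le\mathbb E[g'^2/\Phi'']$ under a density $e^{-\Phi}$ with $\Phi''>0$. Here $\Phi''\ge\lambda e^t$, which handles the second primitive. It remains to show that the tilted law has Poincaré constant at most $\kappa$.

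Let $p$ be a log-concave density with distribution function $F_p$. Then $p/F_p$ is nonincreasing and $p/(1-F_p)$ is nondecreasing. Comparison with the mode shows that
$$p\ge\|p\|_\infty F_p\ \text{ left of the mode},\qquad p\ge\|p\|_\infty(1-F_p)\ \text{ right of the mode}.\tag{13}$$
By Cheeger's inequality on the line (see [6]), the bound $p\ge a\min(F_p,1-F_p)$ implies a Poincaré constant of at most $4/a^2$. So the constant of $p$ is at most $4/\|p\|_\infty^2$.

Now take $p=e^{-W}$. The case $\lambda'=0$ is covered by the previous paragraph. Otherwise put $g=pe^{-\lambda'e^t}$ and $t_0=-\log\lambda'$. Then
$$\int_{-\infty}^{t_0}g\le F_p(t_0)\le\frac{\max_{t\le t_0}p(t)}{\|p\|_\infty}\le\frac{e\|g\|_\infty}{\|p\|_\infty}.$$
The middle inequality follows from (13) if $t_0$ is left of the mode, and is trivial otherwise. On $[t_0,\infty)$ we have $-(\log g)''\ge1$. Hence $g(t)\le\|g\|_\infty e^{-(t-t_1)^2/2}$ there, where $t_1$ maximizes $g$ on that half-line. Altogether,
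$$\int g\le\big(e/\|p\|_\infty+\sqrt{2\pi}\big)\|g\|_\infty .$$
Applying the previous paragraph to $g/\int g$ gives the bound $\kappa$. ∎

**Lemma A.2.** The quantities in (5) satisfy $\mathbb E_y\Lambda=\mathbb E^0\Xi\le10k$ and $\Lambda\le36k+48(L+2)^2$. If $n\ge300k$, then $\mathbb E^0(\Delta-\frac14)_+\le Ce^{-C'\sqrt n}$ for universal constants $C,C'>0$.

*Proof.* Condition on $(B,S_{B^c})$ and assume that $\mathcal I'$ is nonempty. The vector $\zeta=\Sigma^{-1/2}V$ is standard Gaussian in $\mathbb R^{k'}$. The matrix $\Omega=\sum_l\Sigma^{1/2}\theta_l\theta_l^T\Sigma^{1/2}$ is an independent standard Wishart matrix with $2n+1$ degrees of freedom. Let $\hat u_i$ be the unit vector in the direction $\Sigma^{-1/2}u_i$. Then
$$\gamma_i=\hat u_i^T\zeta,\qquad\chi_i=\hat u_i^T\Omega\hat u_i,\qquad\sum_{i\in\mathcal I'}\ell_i\hat u_i\hat u_i^T\preceq I .$$
It follows that $\max_i\gamma_i^2\le\|\zeta\|^2$, and that $Q=\sum_{i\in\mathcal I'}\ell_i\gamma_i^4$ satisfies $Q\le\|\zeta\|^4$ and $\mathbb EQ\le3k$. In particular, $\mathbb E^0\Xi\le10k$.

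Both $\|\zeta\|$ and the seminorm $Q^{1/4}$ are 1-Lipschitz in $\zeta$. By Gaussian concentration, with probability at least $1-2e^{-t^2/2}$,
$$\Xi\le8(\sqrt k+t)^2+\tfrac12\big((3k)^{1/4}+t\big)^4\le36k+12t^4 .$$
Equivalently,
$$\Pi^0(\Xi>36k+48u^2)\le2e^{-u}\qquad(u\ge0).\tag{14}$$
Since $\Pi^y\le e^L\Pi^0$, we obtain, with $\mathsf e$ standard exponential,
$$\Lambda\le36k+48\,\mathbb E(L+\log2+\mathsf e)^2\le36k+48(L+2)^2 .$$

Now let $n\ge300k$. By [10, Theorem II.13], the smallest singular value of a standard Gaussian $(2n+1)\times k'$ matrix is below $\sqrt{2n+1}-\sqrt{k'}-t$ with probability at most $e^{-t^2/2}$. Taking $t=\sqrt n/5$ shows that $\min_i\chi_i\ge n$ outside an event of probability $e^{-n/50}$. Since $36k\le n/8$, (14) gives
$$\Pi^0(\Delta>\tfrac14)\le e^{-n/50}+2e^{-\sqrt{n/384}} .$$
Each diagonal entry of $\Omega^{-1}$ is the reciprocal of a chi-squared variable with $2n+2-k'$ degrees of freedom. Hence $\|\operatorname{tr}\Omega^{-1}\|_{L^2}\le k/n\le1$. From $\Delta\le\Xi\operatorname{tr}\Omega^{-1}$, conditional independence and (14), we get $\|\Delta\|_{L^2}\le Ck\le Cn$. The last claim now follows from
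$$\mathbb E^0(\Delta-\tfrac14)_+\le\|\Delta\|_{L^2}\,\Pi^0(\Delta>\tfrac14)^{1/2}.\qquad∎$$

## Appendix B. Proof of Theorem 2.6

Norms and expectations refer to the standard Gaussian law of $z$. Put $\varphi(z)=\sqrt{f(T(z);y)}$ and $\varepsilon=d^{-1/\alpha}$. Let $P=U_rU_r^T$, and write $\mathbb E_P$ for conditional expectation given $U_r^Tz$. We first show that
$$\limsup_{d\to\infty}\|\mathbb E_P\varphi\|^2/\mathcal Z\le C\sigma.\tag{15}$$
Fix an integer $K$ and split the Hermite expansion as $\varphi=\varphi_0+\varphi_1+\varphi_2$. Here $\varphi_0$ contains the multilinear terms, $\varphi_1$ contains the other terms that involve more than $K$ variables, and $\varphi_2$ is the rest.

*Terms with many variables.* The function $u\mapsto e^{-u^2/(4\sigma^2)}$ takes values in $[0,1]$ and is $\sigma^{-1}$-Lipschitz. In both cases (a) and (b), this gives
$$K\|\varphi_1\|^2\le\sum_i\mathbb E\operatorname{var}_{z_i}\varphi\le d\,\mathbb E\min(1,\varepsilon^2X_1^2/\sigma^2)\le C_\sigma ,$$
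with $C_\sigma$ independent of $d$.

*Terms with a repeated variable.* Identify the Hermite component of degree $j$ isometrically with a symmetric tensor in $(\mathbb R^d)^{\otimes j}$. Then $\mathbb E_P$ acts on it as $P^{\otimes j}$ [15, Chapter 4]. The tensors of $\varphi_2$ are supported on index tuples that have a repetition and at most $K$ distinct entries. Every such tuple has a repetition among its first $\min(j,K+1)$ positions.

Classify the tuples by the lexicographically first pair of these positions carrying equal entries. This splits each tensor into at most $K^2$ orthogonal pieces. After reordering positions, a piece has the form $\mathsf t=\sum_ie_i\otimes e_i\otimes\mathsf t_i$, where $(e_i)$ is the standard basis. Since $\varphi$ is invariant under permutations of the coordinates, $\|\mathsf t_i\|^2=\|\mathsf t\|^2/d$ for every $i$. Therefore
$$\|P^{\otimes j}\mathsf t\|^2\le\|(P\otimes P\otimes I)\mathsf t\|^2=\sum_{i,l}P_{il}^2\langle\mathsf t_i,\mathsf t_l\rangle\le\frac rd\|\mathsf t\|^2 .$$
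Summing over pieces by Cauchy–Schwarz, and then over degrees, gives $\|\mathbb E_P\varphi_2\|^2\le K^2r/d\to0$.

*Multilinear terms.* Put $a(u)=\mathbb E\cos(uX_1)$ and $b(u)=\mathbb E[z_1\sin(uX_1)]$. The quantile map is odd, so the projection of $e^{\mathrm iuX_1}$ onto $\operatorname{span}(1,z_1)$ is $a(u)+\mathrm ib(u)z_1$. In particular, $a^2+b^2\le1$. Projecting each factor in
$$\varphi=\frac\sigma{\sqrt\pi}\int e^{-\sigma^2u^2-\mathrm iuy}\prod_ie^{\mathrm i\varepsilon uX_i}\,du$$
gives
$$\|\varphi_0\|^2\le\frac{\sigma^2}\pi\iint e^{-\sigma^2(u^2+v^2)}\,\big|a(\varepsilon u)a(\varepsilon v)+b(\varepsilon u)b(\varepsilon v)\big|^d\,du\,dv .$$

In case (a), let $s^2=\mathbb EX_1^2$ and $\varrho=\mathbb E[z_1X_1]$. Then $|\varrho|<s$, because $X_1$ is not Gaussian. The $d$th power converges to
$$e^{-s^2(u^2+v^2)/2+\varrho^2uv}\le e^{-(s^2-\varrho^2)(u^2+v^2)/2}.$$

In case (b), $1-a(u)\sim c|u|^\alpha$ as $u\to0$, with $c>0$. Choose $\max(1,\alpha)<p<2$. Hölder's inequality gives
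$$|b(u)|\le C\|\min(1,|uX_1|)\|_{L^p}=O(|u|^{\alpha/p}),$$
so $b(u)^2=o(|u|^\alpha)$. The $d$th power then converges to $e^{-c(|u|^\alpha+|v|^\alpha)}$.

In both cases, dominated convergence yields $\limsup_d\|\varphi_0\|^2\le C\sigma^2$, with $C$ independent of $\sigma$. Letting $d\to\infty$ and then $K\to\infty$ gives $\limsup_d\|\mathbb E_P\varphi\|^2\le C\sigma^2$. Moreover, $\varepsilon\sum_iX_i$ converges to a symmetric stable law, whose density is positive and continuous. Thus $\lim_d\mathcal Z\ge c(\pi_1,y)\sigma$ for $\sigma\le1$, and (15) follows.

*The two claims.* By Cauchy–Schwarz,
$$\int\sqrt{\pi^y\check\pi}=\mathcal Z^{-1/2}\,\mathbb E\Big[\sqrt{\psi_d(U_r^Tz)}\;\mathbb E_P\varphi\Big]\le\mathcal Z^{-1/2}\|\mathbb E_P\varphi\|.$$
With (15), this proves the Hellinger bound.

Formula (12) also holds for the algorithm of [9], with reduced state $U_r^Tz$ and $q=\varphi^2/\mathbb E_P\varphi^2$. Use $\nu\bar q\wedge\nu'\bar q'\le\sqrt{\nu\nu'\bar q\bar q'}$, independence and the arithmetic–geometric mean inequality. Since $\mathbb E\sqrt{\bar q}\le\sqrt m\,\mathbb E_P\sqrt q$, we obtain
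$$\mathbb E[\alpha_1]\le\iint\nu\,\big(\mathbb E\sqrt{\bar q}\big)^2\le m\,\|\mathbb E_P\varphi\|^2/\mathcal Z .$$
A second application of (15) completes the proof. ∎
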